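\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,natbib,dsfont}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathds{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The cumulative Kolmogorov filter and the price of marginal screening in ultrahigh dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when marginal screening can compete with joint variable selection, for a response that is stochastically monotone in $d$ out of $p$ covariates and otherwise arbitrary. For independent or totally positive covariates, the cumulative Kolmogorov filter bounds the conditional information of each covariate, and so needs no marginal signal condition. For independent covariates, its optimality has a sharp transition at $d=2\log n/\log\log n$. Above this level it is asymptotically minimax among all procedures, constant included. Below it, an iterated screening beats every marginal rule, and for growing $d$ the efficiency of the filter is $\sqrt d\,n^{-(1+o(1))/d}$.
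\end{abstract}

\section{Introduction}
Marginal screening \citep{fan2008} reduces a regression of $Y$ on $\bX=(X_1,\ldots,X_p)^T$ to a manageable size by ranking the covariates one at a time. Its target is the active set $S^*$, the smallest set of indices such that $Y$ is independent of $\bX$ given $\bX_{S^*}$. We suppose that $|S^*|\le d\ll p$. Model-free rankings include those of \citet{zhu2011} and \citet{li2012}, the Kolmogorov filter \citep{mai2013} and its fused version \citep[FKF;][]{mai2015}. \citet{kim2017} proposed the cumulative Kolmogorov filter (CKF) to reduce the information that FKF loses by slicing.

Two questions remain. First, $S^*$ is defined by conditional dependence, whereas the guarantees assume that active covariates are marginally visible; see Condition 3 of \citet{fan2008} and Assumption 3.1 of \citet{kim2017}. Second, however the data are sliced, a marginal rule ignores the other covariates, and one would like to know what this costs.

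In linear models, marginal regression can be optimal for homogeneous signals \citep{genovese2012} and can fail for heterogeneous ones \citep{roy2022}. For smooth nonparametric regression, \citet{comminges2012} showed that consistent selection requires $d=O(\log n)$. For monotone regression, \citet{gamarnik2019} recover $S^*$ under a marginal concordance condition, and \citet{klusowski2021} analyze decision stumps when marginal projections are monotone. Both measure the signal marginally.

We answer the two questions for stochastically monotone models, with no smoothness and with interactions of any order. The signal of $X_j$ is its conditional information given all other covariates. We first show that the population CKF bounds this signal from above with constant one. Our main result, Theorem \ref{main}, then locates the point at which joint procedures stop being useful. For independent covariates, nothing improves on CKF to first order when $d\ge(2+\delta)\log n/\log\log n$, whatever the computational cost. When $d\le(2-\delta)\log n/\log\log n$, an iterated screening improves on every marginal rule by an unbounded factor.

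\section{Cumulative Kolmogorov filter and conditional information}
Following \citet{kim2017}, let
$$
k_j(x)=\sup_y\big|P(Y\le y\mid X_j>x)-P(Y\le y\mid X_j\le x)\big|,\qquad K_j=E\,k_j(X_j).
$$
Given $n$ independent observations $(Y_i,\bX_i)$, let $\hat k_j$ be the empirical version of $k_j$, with $0/0=0$, and let $\hat K_j=n^{-1}\sum_i\hat k_j(X_{ij})$. CKF returns the set $\hat S(d_n)$ of the $d_n$ indices with the largest $\hat K_j$.

Write $Z_y=\one\{Y>y\}$ and $f_y(x)=P(Y>y\mid\bX=x)$. We measure the importance of $X_j$ by
$$
I_j=\sup_y I(Z_y;X_j\mid\bX_{-j}),
$$
where $I$ is conditional mutual information in nats. It vanishes exactly when no $f_y$ depends on $x_j$. Some restriction is needed to relate $I_j$ to $K_j$: if $Y=\sgn(X_1X_2)$ with independent normal covariates, then $I_1=\log2$ and $K_1=0$.

\begin{assumption}\label{ass}
After a strictly increasing or decreasing transformation of each covariate, every $f_y$ is nondecreasing in each coordinate. The transformed covariates are independent with continuous distributions, or have a positive density $g$ on $\mathbb R^p$ that is totally positive, meaning $g(x\vee x')g(x\wedge x')\ge g(x)g(x')$.
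\end{assumption}

The transformations need not be known. Gaussian copulas whose precision matrix has nonpositive off-diagonal entries are totally positive. In particular, Models 1--8 in the simulations of \citet{kim2017} satisfy the assumption.

\begin{lemma}\label{info}
Under Assumption \ref{ass}, $I_j\le K_j$ for every $j$. Equality holds if the covariates are independent and $Y$ is a $\{0,1\}$-valued function of $\bX$.
\end{lemma}

The reason is that averaging over all cut points scores a covariate of quantile $u$ by $\logit u=\log\{u/(1-u)\}$, which is minus the derivative of the binary entropy $H(u)$. In the equality case, $I_j$ is the entropy influence of \citet{keller2011}. Our treatment of dependent covariates adapts a conditioning argument of \citet{graham2006}; see \citet{fallat2017} for related qualitative results.

\section{The Sure Screening Property and its optimality}
Throughout, $n\to\infty$ and, for a fixed $\xi\in(0,1)$,
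$$
(\log n)^4\le\log p\le n^{1-\xi},\qquad 2\le d\le d_n\le n,\qquad \tau_n:=\pi\sqrt{\frac{\log p}{6n}}.
$$

\begin{theorem}\label{ckf}
Fix $\delta>0$. Suppose that Assumption \ref{ass} holds and $I_j\ge(1+\delta)\tau_n$ for all $j\in S^*$. With probability tending to one, uniformly over such laws, the set $\{j:\hat K_j>(1+\delta/2)\tau_n\}$ contains $S^*$ and contains no covariate that is independent of $Y$. On this event $S^*\subseteq\hat S(d_n)$ if at most $d_n$ covariates are dependent on $Y$.
\end{theorem}

We now compare CKF with all competitors. Let $\MM(\epsilon)$ consist of the laws satisfying Assumption \ref{ass} for which $\bX$ is uniform on $[0,1]^p$, $|S^*|\le d$, and $I_j\ge\epsilon$ for all $j\in S^*$. A \emph{rule} is any function $\hat S$ of the data that returns at most $d_n$ indices. It is \emph{marginal} if it keeps the $d_n$ largest of $p$ statistics, the $j$th depending only on $(X_{ij},Y_i)_{i\le n}$, with ties broken by index. Define
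$$
\epsilon_{\rm all}=\inf\Big\{\epsilon:\ \inf_{P\in\MM(\epsilon)}P(S^*\subseteq\hat S)\ge1/2\ \text{ for some rule }\hat S\Big\}.
$$
Define $\epsilon_{\rm mar}$ and $\epsilon_{\rm CKF}$ in the same way, allowing only marginal rules and only CKF, respectively. The proofs show that $1/2$ can be replaced by any number in $(0,1)$.

\begin{theorem}\label{main}
Suppose that $d\log\log n/\log n\to\beta\in[0,\infty]$.
\begin{enumerate}
\item For every $\beta$, $\epsilon_{\rm CKF}\sim\epsilon_{\rm mar}\sim\tau_n$.
\item If $\beta>2$, then $\epsilon_{\rm all}\sim\tau_n$.
\item If $\beta<2$, there is a sequence $\epsilon=o(\tau_n)$ and a rule using $p\,n^{O(1)}$ operations that returns exactly $S^*$ with probability tending to one, uniformly over $\MM(\epsilon)$.
\item If $\beta<2$ and $d\to\infty$, then
$$
\epsilon_{\rm all}^2=\sqrt d\;n^{-(1+o(1))/d}\;\frac{\log p}{n}.
$$
\end{enumerate}
\end{theorem}

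Thus the efficiency $(\epsilon_{\rm all}/\epsilon_{\rm CKF})^2$ of the filter tends to one for $\beta>2$, and equals $(\log n)^{1/2-1/\beta+o(1)}$ for $0<\beta<2$. The lower bounds hold for binary and for continuous responses. They also hold for the larger class of laws covered by the last assertion of Theorem \ref{ckf}. For $\beta>2$, unknown margins and such positive dependence therefore cost nothing.

The transition occurs at $d^{d/2}\approx n$ for a geometric reason. A sample resolves $d$ covariates down to the scale $h=n^{-1/d}$. A diagonal slab across which each coordinate moves by $h$ has probability of order $\min(1,h\sqrt d)$. Inside this slab monotonicity hardly links the sample points, so the observations that are sensitive to a given covariate can be hidden among the others. Marginal screening loses nothing once the slab contains almost all of the data.

\section{Examples}
\subsection{A toy example}
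Let $X_1,X_2$ be independent and uniform, and let
\begin{equation}\label{toy}
Y=\one\{X_1>1/2-\alpha g(X_2)\},
\end{equation}
where $g$ is nondecreasing, $|g|\le1$ and $0<\alpha\le1/4$. By Lemma \ref{info} and (\ref{fubini}) below, $I_2=K_2=\alpha\int_0^1g(u)\logit u\,du$. A marginal rule for $X_2$ must treat $X_1$ as noise. A joint rule can discard the observations with $|X_1-1/2|>\alpha$, which removes most of the variance when $\alpha$ is small and none of the signal. The rule in part 3 of Theorem \ref{main} finds such weights for an arbitrary monotone model.

\subsection{Comparison to other screening methods}
Take $\alpha=1/4$ and $g=\one_{(1-t,1)}$ in (\ref{toy}), and let $t\to0$. Then $I_2=K_2=H(t)/4$ is of order $t\log(1/t)$. The Kolmogorov distance between the laws of $X_2$ given $Y=0$ and given $Y=1$, which is what FKF measures for a binary response, is $t(1-t)/\{4\Var(Y)\}$ and so is of order $t$. The correlation of $X_2$ and $Y$ is also of order $t$. Neither quantity satisfies Lemma \ref{info} with any constant. It therefore matters that CKF slices the covariate and not the response.

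\section{Discussions}
Within monotone models, the information lost by ignoring the other covariates is governed by the single number $\sqrt d\,n^{-1/d}$. Several points are left open. The rules in parts 3 and 4 of Theorem \ref{main} use the independence and the known margins of the covariates. The rule in part 4 searches over subsets, and we do not know whether its rate is attainable in polynomial time. We have not treated $\beta=2$, nor found the exact rate for bounded $d$. Finally, the theory involves $\log\log n$, so it does not give a numerical cutoff for moderate samples.

\appendix
\section{Proof of Lemma \ref{info}}
Let $U$ be uniform and let $F:(0,1)\to[0,1]$ be nondecreasing. Write $\iota(F)$ for the mutual information between $U$ and a Bernoulli variable with mean $F(U)$, and put $L(F)=\int_0^1F(u)\logit u\,du$. For a step function $F=\one_{(t,1)}$, both equal $H(t)$. In general, realize the Bernoulli variable as $\one\{F(U)>s\}$ with $s$ uniform and independent of $U$. Conditioning on $s$ can only increase the information, so
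\begin{equation}\label{fiber}
\iota(F)\le\int_0^1L(\one\{F>s\})\,ds=L(F),
\end{equation}
with equality if $F$ is $\{0,1\}$-valued. By Fubini's theorem,
\begin{equation}\label{fubini}
L(F)=\int_0^1\Big(\frac1{1-u}\int_u^1F-\frac1u\int_0^uF\Big)du.
\end{equation}

Both $I_j$ and $K_j$ are invariant under the transformations in Assumption \ref{ass}. Fix $y$, put $W=\bX_{-j}$, and define
$$
g^+(x,w)=E(Z_y\mid X_j>x,W=w),\qquad g^-(x,w)=E(Z_y\mid X_j\le x,W=w).
$$
Under a totally positive density, the conditional expectation of a nondecreasing function given any block of coordinates is nondecreasing in those coordinates \citep{karlin1980}. The same is trivially true under independence. Restriction to $\{X_j>x\}$ or $\{X_j\le x\}$ preserves total positivity, so $g^\pm$ are nondecreasing in $w$. Hence $E\{g^\pm(x,W)\mid X_j=t\}$ is nondecreasing in $t$, and
\begin{align*}
k_j(x)&\ge E\{g^+(x,W)\mid X_j>x\}-E\{g^-(x,W)\mid X_j\le x\}\\
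&\ge E\{g^+(x,W)-g^-(x,W)\mid X_j=x\}.
\end{align*}
Integrating against the law of $X_j$ gives $K_j\ge E\{g^+(X_j,W)-g^-(X_j,W)\}$. Let $F_w(u)$ be the value of $f_y$ when $W=w$ and $X_j$ is at its conditional $u$-quantile. By (\ref{fubini}) and (\ref{fiber}),
\begin{equation}\label{chain}
K_j\ge E\,L(F_W)\ge E\,\iota(F_W)=I(Z_y;X_j\mid W).
\end{equation}
Take the supremum over $y$. In the stated equality case, every step is an equality for $y=0$.

\section{Proof of Theorem \ref{ckf}}
Here and below, $C$ denotes a constant that does not depend on $n$ or on the law of the data. The Bernstein, Hoeffding, Pinsker and Efron--Stein inequalities are used as in \citet{boucheron2013}.

By Lemma \ref{info} and part (i) of the lemma below, with probability at least $1-1/n$ every $j\in S^*$ has $\hat K_j\ge(1+\delta)\tau_n-C\sqrt{\log n/n}$. This exceeds $(1+\delta/2)\tau_n$ for large $n$. Part (ii) and a union bound exclude the covariates that are independent of $Y$. Part (i) is a version of Lemma B.1 of \citet{kim2017}.

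\begin{lemma}\label{tail}
Let $X_j$ have a continuous distribution and fix $\delta>0$. For large $n$,

(i) $P\big(|\hat K_j-K_j|>C\sqrt{\log n/n}\big)\le n^{-2}$;

(ii) if $X_j$ is independent of $Y$, then $P\{\hat K_j>(1+\delta)\tau_n\}\le p^{-1-\delta}$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{tail}.}
Order the observations by $X_j$, writing $X_{(l)}$ for the order statistics and $Y_{[l]}$ for the accompanying responses.

(i) Given $X_{(l)}=x$, the responses of lower rank and of higher rank form random samples from the laws of $Y$ given $X_j\le x$ and given $X_j>x$. The $l$th response moves an empirical distribution function by at most $1/l$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, with probability $1-O(n^{-3})$,
$$
|\hat k_j(X_{(l)})-k_j(X_{(l)})|\le C\sqrt{\log n}\,\{l^{-1/2}+(n-l+1)^{-1/2}\}\quad\text{for all }l.
$$
Average over $l$, and apply Hoeffding's inequality to $n^{-1}\sum_ik_j(X_{ij})$.

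(ii) Now the $Y_{[i]}$ are independent and identically distributed. For $l<n$ put $c_{il}=\one\{i\le l\}/l-\one\{i>l\}/(n-l)$. Then $\hat K_j\le\Xi+1/n$, where
$$
\Xi=\sup\sum_{i=1}^ng_i(Y_{[i]}),\qquad g_i(y)=\frac1n\sum_{l<n}s_lc_{il}\big(\one\{y\le y_l\}-P(Y\le y_l)\big),
$$
and the supremum is over signs $s_l$ and rational $y_l$. For $l\le l'$ we have $\sum_ic_{il}c_{il'}=n/\{l'(n-l)\}>0$. Covariances of indicators are at most $1/4$ in absolute value. Also $\sum_lc_{il}=-E\logit U_{(i)}$, where the $U_{(i)}$ are uniform order statistics. By Jensen's inequality,
$$
\Var\sum_ig_i(Y_{[i]})\le\frac1{4n^2}\sum_i\Big(\sum_lc_{il}\Big)^2\le\frac{E(\logit U)^2}{4n}=\frac{\pi^2}{12n}=:V.
$$
Moreover $|g_i|\le b:=2(1+\log n)/n$, and $E\,\Xi\le C/\sqrt n$ by DKW. For a countable supremum of sums of independent centered variables with these bounds, Theorem 1.1 of \citet{klein2005} gives
$$
P(\Xi\ge E\,\Xi+x)\le\exp\{-x^2/(2V+4bE\,\Xi+3bx)\}.
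$$
Take $x=(1+\delta)\tau_n-E\,\Xi-1/n$. The exponent is $-\{(1+\delta)^2+o(1)\}\log p$, which proves the claim.

\section{Proof of Theorem \ref{main}: lower bounds}
We have $\epsilon_{\rm all}\le\epsilon_{\rm mar}\le\epsilon_{\rm CKF}\le(1+o(1))\tau_n$ by Theorem \ref{ckf}. This appendix proves the lower bounds in parts 1, 2 and 4. The responses will be binary. Adding an independent uniform variable on $(0,1)$ makes them continuous without changing any likelihood ratio or decreasing any $I_j$.

\paragraph{Preliminaries.}
Let $J$ be uniform on a set of at least $p/2$ indices, let $P_j$ be the law of the data given $J=j$, and let $Q$ be a law that does not depend on $j$. For any rule and any $\delta'>0$,
\begin{equation}\label{list}
P(J\in\hat S)\le\max_jP_j\Big\{\log\frac{dP_j}{dQ}>(1-\delta')\log p\Big\}+p^{1-\delta'}\frac{2d_n}p.
\end{equation}
This follows by changing measure and using $\sum_jQ(j\in\hat S)\le d_n$. The last term tends to zero.

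Fix $\delta\in(0,1)$. Let $G(u)=1/2+\psi(u)/(2\ell)$, where $\psi$ is the logit clipped to $[-\ell,\ell]$. Then $G$ is a continuous distribution function on $(0,1)$, with $\int G=1/2$ and $\int H\,dG=L(G)$. As $\ell\to\infty$, $\Var G(U)/L(G)^2\to3/\pi^2$. Given $\eta\in(0,1]$, define $\alpha$ by
$$
\eta\alpha L(G)=(1-\delta/2)\sqrt\eta\,\tau_n.
$$
For a sufficiently large fixed $\ell$, we then have
\begin{equation}\label{budget}
2n\eta\alpha^2\Var G(U)\le(1-\delta/2)\log p.
\end{equation}

\paragraph{Marginal rules.}
Take $\eta=1$, let $J$ be uniform on $\{2,\ldots,p\}$, and let $Y=\one\{X_1>1/2-\alpha(G(X_J)-1/2)\}$. Then $I_J=(1-\delta/2)\tau_n$ and $I_1\to\log2$. If a marginal rule keeps $J$, then $J$ is among the top $d_n$ indices in $\{2,\ldots,p\}$, and this set is computed without $X_1$.

With $X_1$ deleted, the responses are Bernoulli with means $1/2+\alpha(G(X_{iJ})-1/2)$. Let $Q$ make them fair coins. The log likelihood ratio has mean $(2+o(1))n\alpha^2\Var G(U)$ and variance $O(\log p)$. By (\ref{budget}), Chebyshev's inequality and (\ref{list}) with $\delta'=\delta/4$, we get $P(J\in\hat S)\to0$. This completes part 1.

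\paragraph{Arbitrary rules.}
The following lemma gives the remaining bounds.

\begin{lemma}\label{lower}
Fix $\gamma>0$. Let $m\to\infty$ with $m\le d-1$ and $m=O(\log n/\log\log n)$. Put $h=n^{-(1+\gamma)/m}$ and $\eta=P\{|N(0,1)|\le h\sqrt m\}$. For $\epsilon=(1-\delta)\sqrt\eta\,\tau_n$,
$$
\sup_{\hat S}\inf_{P\in\MM(\epsilon)}P(S^*\subseteq\hat S)\to0.
$$
\end{lemma}

If $\beta>2$, take $m=\lfloor\beta'\log n/\log\log n\rfloor$ with $2(1+\gamma)<\beta'<\beta$. Then $h\sqrt m\to\infty$ and $\eta\to1$, which proves part 2. If $\beta<2$ and $d\to\infty$, take $m=d-1$. Then $\eta\asymp h\sqrt m$, so $\epsilon_{\rm all}^2\ge\sqrt d\,n^{-(1+3\gamma)/d}\log p/n$ for large $n$. Here constants are absorbed because $n^{\gamma/d}\to\infty$.

\medskip\noindent\textit{Proof of Lemma \ref{lower}.}
Random unions of orthants are a classical source of hard monotone functions \citep{talagrand1996,blum1998}. We intersect such a union with a union of opposite orthants, against a background of fair coins. Note that $C^m$, $1/h$ and $1/\eta$ are all $n^{o(1)}$, so $\alpha=\tau_nn^{o(1)}$.

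\emph{Step 1: the prior.} Let $W=(\Phi^{-1}(X_1),\ldots,\Phi^{-1}(X_m))$ and let $J$ be uniform on $\{m+1,\ldots,p\}$. The slab $\WW=\{w:|\bone^Tw|\le mh\}$ has probability $\eta$. Let $\Pi$ be a Poisson process of marked points $(z,t)$, with intensity $\alpha h^{-m}dz\,dG(t)$ on $\{-2mh\le\bone^Tz\le mh\}\times(0,1)$.

For $w\in\WW$, say that $A(w)$ holds if some point has $z\le w$, and let $t(w)$ be the smallest mark of such a point. Say that $B(w)$ holds if some point has $w\le z+h\bone$. Define $f(w,u)=P(Y=1\mid W=w,X_J=u)$ on the slab by
$$
f(w,u)=\begin{cases}
1&\text{if $A(w)$ holds and $B(w)$ fails},\\
0&\text{if $B(w)$ holds and $A(w)$ fails},\\
1/2&\text{if both fail},\\
\one\{u>t(w)\}&\text{if both hold}.
\end{cases}
$$
Set $f=1$ above the slab and $f=0$ below it. As $w$ increases, $A$ can only switch on, $B$ can only switch off, and $t(w)$ can only decrease. Hence $f$ is nondecreasing.

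For $w\in\WW$, the function $f(w,\cdot)$ depends only on the points with $\|z-w\|_1\le4mh$. This ball has volume at most $(8eh)^m$, so its expected number of points is at most $\mu=(8e)^m\alpha$. Note that $\mu^2=o(\alpha)$. Call two elements of $\WW$ \emph{linked} if their $\ell_1$ distance is at most $8mh$. Unlinked elements have disjoint balls. The probability that $W$ is linked to a given element is at most
$$
\rho=(16eh)^m=n^{-1-\gamma+o(1)}.
$$

The ball about $w$ contains two or more points with probability at most $\mu^2$. If it contains exactly one, then $f$ depends on $u$ only when $z\in w-[0,h]^m$. This case has probability $\alpha+O(\mu^2)$, and the mark has law $G$. Writing $\bar f=E_\Pi f$ and $q(w)=\int\bar f(w,u)du$, we obtain, uniformly on the slab,
\begin{equation}\label{mean}
\bar f(w,u)=q(w)+\alpha\{G(u)-1/2\}+o(\alpha),\qquad q(w)=1/2+O(\mu).
\end{equation}

\emph{Step 2: the signal.} The information $I_J$ is the Gaussian integral over $\WW$ of $\one\{A(w),B(w)\}H(t(w))$. By the same case distinction, its mean over $\Pi$ is $(1+o(1))\eta\alpha L(G)$. Its variance is at most $\rho=o(\epsilon^2)$. So $I_J\ge\epsilon$ with probability tending to one.

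For $k\le m$, Pinsker's inequality gives $I_k\ge2E\Var_kf$, where $\Var_k$ is the variance in coordinate $k$ alone. Let $f_0$ be the function obtained when $\Pi$ is empty. The event $|\sum_{l\ne k}W_l-mh|\le1$ has probability at least $e^{-Cm}$. On it, $f_0=1$ for $W_k>1$ and $f_0\le1/2$ for $W_k<-1$. Thus $E\Var_kf_0\ge n^{-o(1)}$. Since $E_\Pi\|f-f_0\|_2^2\le\mu$ is polynomially small, with probability tending to one all these $I_k$ are at least $n^{-o(1)}>\epsilon$. The random law therefore lies in $\MM(\epsilon)$ and has $J\in S^*$, with probability tending to one.

\emph{Step 3: the likelihood ratio.} Let $P_j$ be the law of the data averaged over $\Pi$. Call the connected components of the sample points in $\WW$, under the link relation, \emph{clusters}. Given the covariates, different clusters have independent responses.

Under $Q$, let the covariates be uniform and the responses conditionally independent, as follows. Outside the slab they take their forced values. At isolated points they are Bernoulli with mean $q(W_i)$. In larger clusters they are fair coins. This law does not depend on $j$.

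Let $k_0=\lceil2/\gamma\rceil$. The expected number of trees of links on $k_0+1$ sample points is $O(n^{k_0+1}\rho^{k_0})=o(1)$. So with probability tending to one, every cluster has at most $k_0$ points.

In a cluster of size between $2$ and $k_0$, the responses are fair coins unless one of the balls contains a point of $\Pi$. The likelihood ratio of the cluster is therefore $1+O(\mu)$ uniformly, and its logarithm has conditional mean and variance $O(\mu^2)$. There are $O_P(n^2\rho)$ such clusters, and
$$
n^2\rho\mu^2=n^{-\gamma+o(1)}\log p=o(\log p).
$$
By (\ref{mean}), an isolated point contributes a term with conditional mean $2\alpha^2\{G(X_{ij})-1/2\}^2+o(\alpha^2)$ and conditional variance $O(\alpha^2)$. The slab contains $(1+o_P(1))n\eta$ sample points. By the law of large numbers, (\ref{budget}) and Chebyshev's inequality,
$$
\log\frac{dP_j}{dQ}\le\{1-\delta/2+o_P(1)\}\log p\quad\text{under }P_j.
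$$
Now (\ref{list}) with $\delta'=\delta/4$ gives $P(J\in\hat S)\to0$. Together with Step 2, this proves the lemma.

\section{Proof of Theorem \ref{main}: upper bounds}
Let $\beta<2$. We may assume $d\to\infty$, since in part 3 we can replace the bound $d$ by $\max(d,\lceil\log\log n\rceil)$. We use four independent subsamples. Constant factors are immaterial here, so we call the size of each $n$, decreasing $\xi$ if necessary. Fix $0<\gamma<\min(\xi/2,1-\beta/2)$ and put
$$
r=\sqrt{\log p/n},\qquad h=n^{-(1-\gamma)/d}.
$$
Then $n^{-1/2}\le r\le n^{-\gamma}$ and $h\sqrt d\to0$, while $C^d$ and $1/h$ are $n^{o(1)}$. All statements about the data below hold with probability tending to one, uniformly over $\MM(\epsilon)$.

\begin{lemma}\label{upper}
An exhaustive rule recovers $S^*$ if $\epsilon\ge Cr(h\sqrt d)^{1/2}$. A forward rule with cost $p\,n^{O(1)}$ recovers $S^*$ if $\epsilon\ge Cr\{(h\sqrt d)^{1/2}+(d/\log n)^{1/5}\}$.
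\end{lemma}

The second assertion proves part 3. The first, with Lemma \ref{lower} and arbitrarily small $\gamma$, proves part 4.

\medskip\noindent\textit{Proof of Lemma \ref{upper}.}
Both rules find a set $T\subseteq S^*$, bound the regression function above and below using $\bX_T$, and then screen with weights that are large only where these bounds are far apart.

\paragraph{Step 0: preparation.}
Replace each $X_j$ by its logit, so that the covariates are standard logistic. The logarithm of the logistic density has first derivative bounded by $1$ and second derivative bounded by $1/2$. A shift of at most $d$ coordinates by $\pm h$ therefore changes the joint density by a factor of at most $e^d$. By Pinsker's inequality, it changes the law by at most $h\sqrt d$ in total variation.

Let $\mathcal Y$ consist of $-\infty$ and the responses in the first subsample. For $j\in S^*$ choose $y$ with $I(Z_y;X_j\mid\bX_{-j})\ge\epsilon/2$. With probability at least $1-n^{-2}$, some $y_j\in\mathcal Y$ has $P(Z_y\ne Z_{y_j})\le2\log n/n$. Replacing $y$ by $y_j$ changes the information by at most $H(2\log n/n)=o(\epsilon)$, so
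\begin{equation}\label{yj}
I(Z_{y_j};X_j\mid\bX_{-j})\ge\epsilon/3.
\end{equation}
The rules try every $y\in\mathcal Y$. In analyzing their power we fix one of the at most $d$ values $y_j$, write $Z=Z_{y_j}$ and $f=f_{y_j}$, and orient the covariates so that $f$ is nondecreasing.

For $|A|\le d$, an \emph{$A$-cell} $c$ is a cube of the lattice $h\mathbb Z^A$, and $\pi_c=P(\bX_A\in c)$. Summing a geometric series in each coordinate gives
\begin{equation}\label{renyi}
\sum_c\pi_c^\theta\le(4/\theta)^dn^{(1-\gamma)(1-\theta)},\qquad0<\theta\le1/2.
\end{equation}
Call $c$ \emph{heavy} if $\pi_c\ge\pi_0:=rn^{\gamma/2-1}$. By (\ref{renyi}) with $\theta=1/\log\log n$, the number $N$ of heavy cells is at most $n^{1-\gamma+o(1)}$. The other cells have total probability at most $rn^{-\gamma/2+o(1)}$.

Let $\bar f_A(x)$ be the mean of $f$ given that $\bX_A$ lies in the cell of $x_A$. This function is nondecreasing. We also use the following fact. If $F$ is nondecreasing with values in $[0,1]$ and $X$ is logistic, then
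\begin{equation}\label{sign}
\Var F(X)\le E|F(X)-F(0)|=E\{F(X)\sgn X\}\le E\{F(X)X\}.
\end{equation}
The last inequality reduces, on step functions, to $\min(t,1-t)\le H(t)$.

\paragraph{Step 1: a conditional test.}
Use the second subsample. For $k\notin A$, put $R_i=Z_i\sgn X_{ik}$. Let $\Gamma_{ii'}=1/\pi_c$ if $i\ne i'$ lie in the same heavy $A$-cell $c$, and let $\Gamma_{ii'}=0$ otherwise. With $n_c$ the cell counts, $\Gamma$ has operator norm at most $\Gamma_*=\max_{c\text{ heavy}}n_c/\pi_c$. The test of $(k,A)$ rejects if, for some $y\in\mathcal Y$,
$$
\sum_{i,i'}\Gamma_{ii'}R_iR_{i'}>C_0\big(\|\Gamma\|_F\sqrt x+\Gamma_*x\big),\qquad x=3d\log p.
$$
If $k\notin S^*$, the signs are independent fair signs given the responses and $\bX_A$. For an absolute constant $C_0$, the Hanson--Wright inequality \citep{rudelson2013} bounds the probability of this event by $2e^{-x}$ for each $y$. There are at most $p^{d+2}$ triples $(k,A,y)$, so no test with $k\notin S^*$ rejects.

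Let $\mu_{k,c}=E(Z\sgn X_k\mid\bX_A\in c)$. We claim that, simultaneously for $k\in S^*$, $A\subseteq S^*\setminus\{k\}$ and the values $y_j$,
\begin{equation}\label{power}
\text{if the test of $(k,A)$ does not reject, then}\quad\sum_c\pi_c\mu_{k,c}^2\le rn^{-\gamma/3}.
\end{equation}
Suppose the sum is larger. Its part $B$ over heavy cells is then at least $rn^{-\gamma/3}/2$. The statistic divided by $n(n-1)$ is a U-statistic with mean $B$ and variance at most
$$
4B/n+2N/\{n(n-1)\}\le B^2n^{-\gamma/3+o(1)}.
$$
Since $E\|\Gamma\|_F^2\le n^2N$, Markov's inequality gives $\|\Gamma\|_F^2\le n^{2+\gamma/6}N$ except with probability $n^{-\gamma/6}$. Bernstein's inequality gives $\Gamma_*\le2n+C\log n/\pi_0$ except with probability $1/n$. The critical value divided by $n^2$ is then at most $rn^{-5\gamma/12+o(1)}=o(B)$. So the test fails to reject with probability at most $n^{-\gamma/6+o(1)}$. There are only $d^22^d=n^{o(1)}$ cases, which proves (\ref{power}).

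\paragraph{Step 2: the set $T$.}
Each rule has its own set $T$ and margin $\sigma$. Put $f^\pm(x)=\bar f_T(x\pm h\bone)$. Let $\mathcal B$ be the set of $x_T$ at which the density of $\bX_T$ is more than twice its value at one of $x_T\pm h\bone$. The total variation bound of Step 0 gives
\begin{equation}\label{tv}
P(\mathcal B)\le4h\sqrt d,\qquad E(f^+-f^-)\le2h\sqrt d.
\end{equation}
We shall bound
$$
\mathcal E=E\big\{\dist(f,[f^--\sigma,f^++\sigma])^2\,\one_{\mathcal B^c}\big\}.
$$

\emph{The exhaustive rule.} Take $\sigma=h$. Choose a multiple $M$ of $h$ such that $P(X_k>M)$ lies between $n^{-\gamma/5}/e$ and $n^{-\gamma/5}$. Put $k$ in $T$ if the test of $(k,A)$ rejects for some $|A|<d$; a similar search is used by \citet{comminges2012}. Also put $k$ in $T$ if, for some $y$, the sample mean of $R_i\one\{|X_{ik}|>M\}$ exceeds $rn^{-\gamma/11}$ in absolute value. By Bernstein's inequality, all these sample means are within $rn^{-\gamma/11}$ of their expectations. Hence $T\subseteq S^*$.

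For $k\in S^*\setminus T$, fix an $(S^*\setminus\{k\})$-cell $c$ and let $F$ be $\bar f_{S^*}$ as a function of $x_k$. By (\ref{sign}), $\mu_{k,c}=E|F(X_k)-F(0)|$. Monotonicity gives $|F-F(0)|\le\mu_{k,c}/P(X_k>M)$ on $[-M,M]$. Therefore
$$
\Var F(X_k)\le\frac{\mu_{k,c}^2}{P(X_k>M)}+E\big[F(X_k)\sgn X_k\,\one\{|X_k|>M\}\big].
$$
Average over $c$ and use (\ref{power}) to get $E\Var_k\bar f_{S^*}\le3rn^{-\gamma/11}$. By the Efron--Stein inequality, $E(\bar f_{S^*}-\bar f_T)^2\le3drn^{-\gamma/11}$. Now $\bar f_{S^*}(x-h\bone)\le f(x)\le\bar f_{S^*}(x+h\bone)$, and a shift costs a factor of at most $e^d$. So
\begin{equation}\label{E1}
\mathcal E\le rn^{-\gamma/11+o(1)}.
\end{equation}

\emph{The forward rule.} Take $\sigma=(d/\log n)^{2/5}$. Start from $T=\{k:\hat K_k>2\tau_n\}$. While the test of $(k,T)$ rejects for some $k\notin T$, add one such $k$, and abort if $|T|>d$. By Lemma \ref{tail} and Step 1, $T\subseteq S^*$. Each $k\in S^*\setminus T$ has $K_k\le3\tau_n$ and satisfies the bound in (\ref{power}) with $A=T$.

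For a $T$-cell $c$, let $F_c(z)=E(f\mid\bX_T\in c,\bX_{S^*\setminus T}=z)$, whose mean is $\bar f_T(c)$. Put
$$
g_c=(|F_c-\bar f_T(c)|-\sigma)_+,\qquad v_c=\sum_{k\in S^*\setminus T}\mu_{k,c}.
$$
By the Efron--Stein inequality and (\ref{sign}), $\Var F_c\le v_c$. The cells with $v_c>n^{-\gamma/6}$ thus contribute at most $n^{\gamma/6}\sum_c\pi_cv_c^2\le d^2rn^{-\gamma/6}$ to $\sum_c\pi_cEg_c^2$.

In the other cells we use the fact that small sets have large total influence, as in \citet{kahn1988}. Let $p_s=P(F_c>s)$ for $s>\bar f_T(c)+\sigma$, and $p_s=P(F_c\le s)$ for $s<\bar f_T(c)-\sigma$. Chebyshev's inequality gives $p_s\le n^{-\gamma/7}$. By independence, the chain rule for information and (\ref{fiber}),
$$
\frac{\gamma\log n}7\,p_s\le H(p_s)\le\sum_kI\big(\one\{F_c>s\};X_k\mid\bX_{-k}\big)=\sum_kE\big[\one\{F_c>s\}X_k\big],
$$
where the sums run over $S^*\setminus T$. The right side is nonnegative for every $s$. Integrating over $s$ gives $Eg_c^2\le Eg_c\le7(\gamma\log n)^{-1}\sum_kE(F_cX_k)$. The average of $E(F_cX_k)$ over $c$ is $E(fX_k)$, which is at most $K_k\le3\tau_n$ by (\ref{chain}). Hence $\sum_c\pi_cEg_c^2\le Crd/\log n$.

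Finally, $f(x_T,z)$ lies between the values $F_c(z)$ for the cells of $x_T-h\bone$ and $x_T+h\bone$. Off $\mathcal B$, each shift costs a factor of at most $2$. So
\begin{equation}\label{E2}
\mathcal E\le Crd/\log n.
\end{equation}

\paragraph{Step 3: estimated bounds.}
Steps 3 and 4 are run for each $y\in\mathcal Y$ and each of the $2^{|T|}$ orientations of $\bX_T$. From the third subsample form, in each $T$-cell, the interval with endpoints equal to the sample mean of $Z$ plus or minus $\sqrt{2\log n/n_c}$. Intersect it with $[0,1]$, and use $[0,1]$ for empty cells. By Hoeffding's inequality, all the intervals cover the values $\bar f_T(c)$.

Their widths $w_c$ are at most $4\sqrt{\log n/(1+n_c)}$, and $E(1+n_c)^{-1}\le1/(n\pi_c)$. By (\ref{renyi}) with $\theta=1/2$ and Markov's inequality, $\sum_c\pi_cw_c\le n^{-\gamma/3}$.

Let $a(x_T)$ be the lower endpoint for the cell of $x_T-h\bone$, minus $\sigma$. Let $b(x_T)$ be the upper endpoint for the cell of $x_T+h\bone$, plus $\sigma$. Clip both to $[0,1]$, and set $(a,b)=(0,1)$ on $\mathcal B$. Condition on the first three subsamples and put $\zeta=h\sqrt d+\sigma$. For the correct orientation we have $a\le b$, and (\ref{tv}) gives
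\begin{equation}\label{bracket}
E(b-a)\le C\zeta,\qquad E\dist(f,[a,b])^2\le\mathcal E.
\end{equation}

\paragraph{Step 4: weighted screening.}
Define
$$
\Delta=|b-a|+\sigma,\qquad v=\min(a,1-b),\qquad\omega=\frac{\Delta}{\max(\Delta,v)},\qquad V=\omega\,(Z-a).
$$
The rule returns $T$ together with every $j\notin T$ for which, in the fourth subsample and for some $y$ and some orientation,
\begin{equation}\label{final}
\Big|\sum_iV_iX_{ij}\Big|>C_1\Big\{\Big(\log p\sum_iV_i^2\Big)^{1/2}+\log p\Big\}.
\end{equation}
An inactive $X_j$ is centered, subexponential and independent of $V$, and $|V|\le1$. For a large constant $C_1$, Bernstein's inequality bounds the probability of (\ref{final}) by $2p^{-4}$. There are at most $p^3$ cases, so no inactive covariate is returned.

Now let $j\in S^*\setminus T$, with $y=y_j$ and the correct orientation. Fix $\bX_{-j}$, which fixes $a,b$ and $\omega$. Let $F$ be $f$ as a function of the quantile of $X_j$, and put $D=\int\dist(F,[a,b])^2$. We claim that
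\begin{equation}\label{local}
\iota(F)\le8\omega L(F)+8D/\sigma^2.
\end{equation}
If $\omega=1$, this follows from (\ref{fiber}). Otherwise $v>\Delta\ge\sigma$. If also $D>v^2/4$, then $\iota(F)\le\log2\le4D/\sigma^2$.

In the remaining case, the mean $\bar F$ of $F$ lies in $[v/2,1-v/2]$. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
$$
\iota(F)\le\frac{\Var F}{\bar F(1-\bar F)}\le\frac{4\Var F}v.
$$
Let $\tilde F$ be $F$ clipped to $[a,b]$. By (\ref{sign}), $\Var\tilde F\le\Delta\int|F-F(1/2)|\le\Delta L(F)$. Thus $\Var F\le2\Delta L(F)+2D$, which proves (\ref{local}).

Since $E(VX_j\mid\bX_{-j})=\omega L(F)$, averaging (\ref{local}) and using (\ref{yj}) and (\ref{bracket}) gives
\begin{equation}\label{drift}
E(VX_j)\ge\epsilon/24-\mathcal E/\sigma^2.
\end{equation}

It remains to bound the noise. The quantity $E\{(Z-a)^2\mid\bX\}=f(1-f)+(f-a)^2$ is $1$-Lipschitz in $f$, and it is at most $v+2\Delta$ for $f\in[a,b]$. Since $\omega^2v\le\Delta$, we obtain
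$$
EV^2\le3E\Delta+\sqrt{\mathcal E}\le C\zeta.
$$
Here we used that $\mathcal E$ is polynomially small while $\zeta\ge n^{-o(1)}$. Splitting at $|X_j|=\log n$ gives $E(V^2X_j^2)\le C\zeta(\log n)^2$. By Chebyshev's inequality and $\log p\ge(\log n)^4$,
$$
\sum_iV_i^2\le Cn\zeta,\qquad\Big|\frac1n\sum_iV_iX_{ij}-E(VX_j)\Big|\le r\sqrt\zeta,
$$
except with probability $O\{(\log n)^{-2}\}=o(1/d)$. The right side of (\ref{final}) is then at most $Cnr\sqrt\zeta$. By (\ref{drift}), every active covariate is returned as soon as
$$
\epsilon\ge C\big(r\sqrt\zeta+\mathcal E/\sigma^2\big).
$$
Substituting (\ref{E1}) with $\sigma=h$, or (\ref{E2}) with $\sigma=(d/\log n)^{2/5}$, gives the two conditions of the lemma.

The forward rule computes at most $p(n+1)(d+1+2^d)$ test statistics in addition to the $\hat K_j$, each in $n^{O(1)}$ operations. Its total cost is therefore $p\,n^{O(1)}$. This proves Lemma \ref{upper}, and with it Theorem \ref{main}.

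\end{document}
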